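# A Short Convergence Proof for General Stochastic Proximal Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence theorem of Yun, Lozano and Yang for ProxGen, a family of stochastic proximal gradient methods with momentum, positive preconditioners and non-convex, non-smooth regularizers. Each iteration minimizes the true objective plus one smooth, strongly convex function, which absorbs the noise, the momentum and the preconditioner. The squared gradient norm of such a function is comparable to its height above its minimum. Using this fact at two consecutive iterates gives a telescoping bound on the stationarity measure, with no estimate of the step lengths. The argument proves the theorem in full, needs no bounded-step assumption, and triples the admissible range of stepsizes.

## 1 Introduction

This paper concerns the regularized stochastic problem

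$$
\min_{\theta\in\mathbb R^p}\ F(\theta):=f(\theta)+\mathcal R(\theta),\qquad f(\theta)=\mathbb E_\xi[f(\theta;\xi)]. \tag{1}
$$

The loss $f$ is smooth, and $\mathcal R:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is proper and lower semi-continuous. Neither has to be convex. The regularization weight and the indicator of any constraint set are included in $\mathcal R$.

For plain mini-batch proximal gradient descent, Xu, Jin and Yang [1] bounded the expected distance from zero to the subdifferential of $F$. Yun, Lozano and Yang [2] introduced ProxGen, which adds momentum and arbitrary positive preconditioners, and proved the same rate for the whole family. Their theorem has since been extended to inexact proximal steps [3, 4].

The proofs in [1, 2, 3] follow a pattern familiar from deterministic optimization [5]. A descent estimate controls the step lengths $\|\theta_{t+1}-\theta_t\|$, after Young's inequality has separated the step from the gradient error. A second estimate splits a subgradient into pieces and bounds them by step lengths and errors. The step lengths are then eliminated between the two estimates. The shortest stochastic version of this pattern that we know is due to Gao, Rodomanov and Stich [6, Lemmas 2 and 4]. They work without preconditioners and with smooth or convex regularizers, but their two lemmas adapt to ProxGen.

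In the absence of noise, Mairal's analysis of majorization-minimization [7] offers a more direct route, through the error of the surrogate function. It requires a surrogate that is tangent to the objective at the current iterate, which fails for stochastic gradients. Table 1 places these arguments side by side.

**Table 1:** Arguments for stationarity in problem (1), as stated in their sources.

| Analysis | Non-convex, non-smooth regularizer | Preconditioner | Noise | Momentum | No step-length estimate |
|---|:-:|:-:|:-:|:-:|:-:|
| Majorizing surrogates [7] | ✓ | ✓ | | | ✓ |
| Xu et al. [1] | ✓ | | ✓ | | |
| Yun et al. [2] | ✓ | ✓ | ✓ | ✓ | |
| Gao et al. [6] | | | ✓ | ✓ | |
| **This paper** | ✓ | ✓ | ✓ | ✓ | ✓ |

We show that the direct route does not need tangency. This has two consequences.

- We prove Theorem 1 of [2] from a single chain of three inequalities, displayed in (8), followed by a variance computation. The proof uses no step-length estimate, no splitting of a subgradient and no subdifferential calculus.
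- The same proof gives a stronger statement. The bounded-step assumption disappears, the condition $\alpha_0\le\delta/(3L)$ relaxes to $\alpha_0<\delta/L$, and the constants grow linearly instead of quadratically in the preconditioner bound $1/\gamma$.

## 2 A Proximal Point View of Stochastic Proximal Gradient Methods

We first recall the method of [2], and then put its update in the form that drives the proof.

> **Algorithm 1** (ProxGen [2])
>
> **Input:** a point $\theta_0$, stepsizes $\alpha_t>0$, momentum weights $\rho_t\in[0,1)$, batch sizes $b_t$, and $\delta>0$. Set $m_{-1}=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. Let $g_t$ be the average of $b_t$ independently sampled gradients $\nabla f(\theta_t;\xi)$.
> 2. Set $m_t=\rho_tm_{t-1}+(1-\rho_t)g_t$.
> 3. Choose a symmetric matrix $C_t\succeq0$, which may depend on all samples so far. Set $A_t=(C_t+\delta I)/\alpha_t$.
> 4. Choose $\theta_{t+1}\in\arg\min_\theta\big\{\langle m_t,\theta\rangle+\mathcal R(\theta)+\tfrac12(\theta-\theta_t)^{\mathsf T}A_t(\theta-\theta_t)\big\}$.

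As usual, all choices are assumed measurable. Subtracting $F$ from the function minimized in line 4 cancels the regularizer and leaves

$$
h_t(\theta):=\langle m_t,\theta\rangle+\tfrac12(\theta-\theta_t)^{\mathsf T}A_t(\theta-\theta_t)-f(\theta). \tag{2}
$$

By construction,

$$
\theta_{t+1}\in\arg\min_\theta\{F(\theta)+h_t(\theta)\},\qquad \nabla h_t(\theta_t)=m_t-\nabla f(\theta_t). \tag{3}
$$

Thus ProxGen takes an exact proximal point step on the true objective, with penalty $h_t$. At the old iterate, $\nabla h_t$ is the error of the gradient estimate. At the new iterate, $-\nabla h_t$ is a subgradient of $F$. The whole analysis is a comparison of these two gradients of one function.

**Relationship with majorization-minimization [7].** Reading a proximal gradient step as a proximal point step is a known idea; see, for example, [8]. The closest predecessor of our argument is the majorizing case of Mairal's Proposition 2.5 [7]. He bounds the squared gradient of the surrogate error by its value, and that value by the decrease of the objective. These are the first two inequalities of (8), in the case where the old iterate minimizes the error.

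Our addition concerns what happens when it does not. Noise and momentum enter (2) through a linear term and through $A_t\succeq(\delta/\alpha_t)I$, so $h_t$ stays strongly convex for small stepsizes. Polyak's inequality [9] then bounds the height of $h_t(\theta_t)$ above the minimum by the squared gradient error.

## 3 Convergence Analysis

Stationarity is measured by the distance from zero to the following set.

**Definition 1 (Fréchet Subdifferential).** If $F(x)$ is finite, then $\widehat\partial F(x)$ consists of the vectors $v$ such that

$$
F(x+u)\ge F(x)+\langle v,u\rangle+o(\|u\|)\qquad\text{as }u\to0.
$$

Write $\mathbb E_t$ for expectation conditional on everything that precedes the draw of batch $t$. We work under the conditions of [2].

- **(C-1)** (*Smoothness*) The loss $f$ is differentiable and $\nabla f$ is $L$-Lipschitz, with $L>0$.
- **(C-2)** (*Variance*) Each sampled gradient is unbiased, with variance at most $\sigma^2$. By independence within a batch,
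$$
\mathbb E_t[g_t]=\nabla f(\theta_t),\qquad \mathbb E_t\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2/b_t.
$$
- **(C-3)** (*Gradients and momentum*) We have $\|g_t\|\le G$ for all $t$, and $\rho_t\le\rho_0\mu^{t-1}$ for $t\ge1$, where $\mu\in[0,1)$.
- **(C-4)** (*Preconditioner*) For some $\gamma>0$ and all $t$, we have $\lambda_{\min}\big(\alpha_t(C_t+\delta I)^{-1}\big)\ge\gamma$.

In [2] it is further assumed that $\|\theta_{t+1}-\theta_t\|\le D$ and that $f$ itself is bounded below. We use neither assumption.

**Theorem 1.** *Assume (C-1)–(C-4), and let $\alpha_t\le\alpha_0<\delta/L$ for all $t$. Put*

$$
\Delta=F(\theta_0)-\inf F,\qquad \kappa=\frac{\delta}{\alpha_0}-L,\qquad M=\frac1\gamma+L.
$$

*If $a$ is uniform on $\{1,\dots,T\}$ and independent of the run of Algorithm 1, then*

$$
\mathbb E\Big[\operatorname{dist}\big(0,\widehat\partial F(\theta_a)\big)^2\Big]\le\frac{Q_1\sigma^2}{T}\sum_{t=0}^{T-1}\frac1{b_t}+\frac{Q_2\Delta}{T}+\frac{Q_3}{T}, \tag{4}
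$$

*where*

$$
Q_1=\frac M\kappa,\qquad Q_2=2M,\qquad Q_3=\frac M\kappa\cdot\frac{8\rho_0^2G^2}{1-\mu^2}.
$$

Theorem 1 of [2] is the case of non-increasing stepsizes with $\alpha_0\le\delta/(3L)$. There $\kappa\ge2L$, so $\kappa$ may be replaced by $2L$, and the constants depend only on $L,G,\rho_0,\mu,\gamma$. Appendix A explains two notational points in the statement of [2], and Appendix B contains the proof. The complexity bound of [2] follows at once.

**Corollary 1 (Constant Mini-batch).** *If in addition $\Delta<\infty$ and $b_t=b=\Theta(T)$, then $O(\epsilon^{-4})$ sampled gradients suffice to reach $\mathbb E[\operatorname{dist}(0,\widehat\partial F(\theta_a))]\le\epsilon$.*

Indeed, the right side of (4) is then $O(1/T)$. By Jensen's inequality, $T=O(\epsilon^{-2})$ iterations suffice, and they use $bT=O(\epsilon^{-4})$ samples.

**Remarks.** We now compare the result with the earlier analyses.

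- (On the original proof [2]) Its constants contain the factor $\big(\frac{\delta}{2\alpha_0}-\frac{3L}{2}\big)^{-1}$, which is infinite at the permitted endpoint $\alpha_0=\delta/(3L)$. They also grow like $\gamma^{-2}$. Ours are finite at that endpoint and grow like $\gamma^{-1}$.

- (On the step-length argument [6]) Let $e_t=m_t-\nabla f(\theta_t)$. Carrying Lemmas 2 and 4 of [6] over to matrices and eliminating the step length also covers $\alpha_0<\delta/L$. It bounds the squared stationarity measure at $\theta_{t+1}$ by
$$
\frac{12(\gamma^{-2}+L^2)}{\kappa}\Big(F(\theta_t)-F(\theta_{t+1})+\frac{\|e_t\|^2}{\kappa}\Big)+3\|e_t\|^2 .
$$
The chain (8) replaces both lemmas and the elimination, and gives $2M\big(F(\theta_t)-F(\theta_{t+1})\big)+\frac M\kappa\|e_t\|^2$. It has no cross term to absorb and no weights to choose.

- (On vanilla SGD) For $A_t=I/\eta$, $\rho_t=0$ and $c=\eta L<1$, Theorem 1 gives $Q_1=\frac{1+c}{1-c}$, $Q_2=\frac{2(1+c)}{\eta}$ and $Q_3=0$. Theorem 2 of [1] requires $c<\frac12$ and has $Q_1=2+\frac{2}{c(1-2c)}$.

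- (On adaptive preconditioners) The chain (8) holds for every realization of the samples. The dependence of $C_t$ on $g_t$, as in Adam, therefore needs no separate treatment.

## 4 Conclusion

We wrote a ProxGen iteration as the exact minimization of $F+h_t$, with $h_t$ smooth and strongly convex. Comparing $h_t$ at two consecutive iterates proves the convergence theorem of [2] under fewer assumptions. The comparison does not use how $m_t$ is formed, so it applies to any gradient estimator whose mean squared error can be bounded.

# Supplementary Materials

## A Details on the Statement

The printed statement in [2] differs from its proof in two notational points. We follow the proof on both, because the literal readings are false. For the examples, take $p=1$, $f\equiv0$, $L=1$, $\sigma=0$, $\rho_t=0$, $C_t=0$ and $\alpha_t=\delta/3$. In both examples the steps are uniformly bounded.

**The initial gap.** The statement in [2] writes $\Delta$ with $f$, while its proof defines $\Delta=F(\theta_0)-F(\theta^*)$. Take $\mathcal R(\theta)=|\theta|$ and $\theta_0>T$. Each step subtracts $1/3$, so the left side of (4) equals $1$. The gap in $f$ is zero, so the literal bound would give $1\le Q_3/T$ for every $T$.

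**The initial index.** The pseudocode in [2] calls the starting point $\theta_1$, while its proof starts at $\theta_0$ and averages over the $T$ computed iterates. The starting point cannot be included in the average. For $\mathcal R(\theta)=|\theta|^{1/2}$ and a starting point $s\downarrow0$, its squared stationarity measure $1/(4s)$ is unbounded, while $\Delta\to0$. The inequality in (C-3) covers the momentum schedule of [2] under either indexing.

## B Proof of Theorem 1

We may assume $\Delta<\infty$. Then $F$ is bounded below and, by (3), finite at every iterate.

**Lemma 1.** *For every $t$ and every realization of the samples,*

$$
\operatorname{dist}\big(0,\widehat\partial F(\theta_{t+1})\big)^2\le2M\big(F(\theta_t)-F(\theta_{t+1})\big)+\frac M\kappa\,\|m_t-\nabla f(\theta_t)\|^2. \tag{5}
$$

*Proof.* Write $h=h_t$. The stepsize condition and (C-4) give $\frac{\delta}{\alpha_0}I\preceq A_t\preceq\frac1\gamma I$. Integrating (C-1) along a segment gives $|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\frac L2\|u\|^2$. Hence, by (2), for all $x,u\in\mathbb R^p$,

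$$
\langle\nabla h(x),u\rangle+\frac\kappa2\|u\|^2\ \le\ h(x+u)-h(x)\ \le\ \langle\nabla h(x),u\rangle+\frac M2\|u\|^2. \tag{6}
$$

Take the infimum over $u$ in all three expressions and change signs. This shows that $h^*:=\inf h$ is finite and yields the classical bounds

$$
\frac{\|\nabla h(x)\|^2}{2M}\ \le\ h(x)-h^*\ \le\ \frac{\|\nabla h(x)\|^2}{2\kappa}. \tag{7}
$$

Now use the left bound at $\theta_{t+1}$, then the fact that $\theta_{t+1}$ minimizes $F+h$, and then the right bound at $\theta_t$:

$$
\begin{aligned}
\frac{\|\nabla h(\theta_{t+1})\|^2}{2M}
&\le h(\theta_{t+1})-h^*\\
&\le F(\theta_t)-F(\theta_{t+1})+h(\theta_t)-h^*\\
&\le F(\theta_t)-F(\theta_{t+1})+\frac{\|\nabla h(\theta_t)\|^2}{2\kappa}.
\end{aligned} \tag{8}
$$

On the right, $\nabla h(\theta_t)=m_t-\nabla f(\theta_t)$ by (3). On the left, $-\nabla h(\theta_{t+1})\in\widehat\partial F(\theta_{t+1})$ by Definition 1, since minimality gives

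$$
F(\theta_{t+1}+u)-F(\theta_{t+1})\ge h(\theta_{t+1})-h(\theta_{t+1}+u)=\langle-\nabla h(\theta_{t+1}),u\rangle+o(\|u\|).
$$

Multiplying (8) by $2M$ proves (5). ∎

*Proof of Theorem 1.* Write

$$
m_t-\nabla f(\theta_t)=\rho_t\big(m_{t-1}-\nabla f(\theta_t)\big)+(1-\rho_t)\big(g_t-\nabla f(\theta_t)\big).
$$

The vector $m_{t-1}$ is a convex combination of $0,g_0,\dots,g_{t-1}$, and $\nabla f(\theta_t)=\mathbb E_t[g_t]$, so both have norm at most $G$. The first summand is determined before batch $t$ is drawn, and the second has conditional mean zero. Therefore

$$
\mathbb E\|m_t-\nabla f(\theta_t)\|^2\le4G^2\rho_t^2+\frac{\sigma^2}{b_t}.
$$

Sum (5) over $t=0,\dots,T-1$, use $F(\theta_0)-F(\theta_T)\le\Delta$, and take expectations:

$$
\sum_{t=1}^{T}\mathbb E\Big[\operatorname{dist}\big(0,\widehat\partial F(\theta_t)\big)^2\Big]\le2M\Delta+\frac M\kappa\sum_{t=0}^{T-1}\Big(\frac{\sigma^2}{b_t}+4G^2\rho_t^2\Big).
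$$

By (C-3), $\sum_{t\ge0}\rho_t^2\le\rho_0^2+\frac{\rho_0^2}{1-\mu^2}\le\frac{2\rho_0^2}{1-\mu^2}$. Dividing by $T$ gives (4). ∎
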